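\documentclass[10pt, a4paper]{article}

\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{A sharp Bendixson criterion for adaptive duopolies and global stability in the asymmetric model of Kopel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the global dynamics of discrete-time duopolies with adaptive expectations. The reaction functions $f,g$ are arbitrary $C^1$ functions, and the adjustment coefficients $a,b\in(0,1]$ may differ. We prove that if
$$1-1/a-1/b<f'(y)g'(x)<(2/a-1)(2/b-1)$$
throughout a compact rectangle, then every trajectory that stays in the rectangle converges to an equilibrium. These inequalities are two of the three Jury conditions, and they allow multiple equilibria and non-monotone reactions. For every $a$ and $b$, neither bound can be improved. In particular, Bendixson's criterion and the Markus--Yamabe property, which both fail for general planar maps, hold for adaptive duopolies on invariant rectangles. For the asymmetric model of Kopel, we derive explicit sufficient conditions for a unique positive equilibrium to be globally stable, and for two stable equilibria to attract almost all initial beliefs.

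\vspace{10pt}
\noindent\emph{Keywords: duopoly; Kopel's model; adaptive expectations; global stability; Bendixson's criterion}
\end{abstract}

\section{Introduction}

A Nash equilibrium is a useful prediction for a duopoly if the firms reach it by adjusting their outputs over time. Since the work of Rand \cite{Rand}, it has been known that they may fail to do so, and may even behave chaotically, when the reaction functions are not monotone. Under adaptive expectations, the adjustment is described by the map
\begin{equation}\label{eq:map}
\left\{
\begin{split}
&x(t+1)=(1-a)x(t)+a f(y(t)),\\
&y(t+1)=(1-b)y(t)+b g(x(t)),
\end{split}\right.
\end{equation}
where $f,g$ are the reaction functions and $0<a,b\leq 1$ are the adjustment coefficients. Its fixed points are the Nash equilibria. A much studied example is the model of Kopel \cite{Kopel}, in which
\begin{equation}\label{eq:kopel}
f(y)=uy(1-y),\qquad g(x)=vx(1-x).
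\end{equation}

Work on Kopel's model has concentrated on local stability, bifurcations and chaos. Agiza \cite{Agiza} determined the stability of the equilibria for identical firms. Bischi and Kopel \cite{BK} posed the problem of equilibrium selection and examined the basins of attraction by means of critical curves. Govaerts and Khoshsiar Ghaziani \cite{GK} computed bifurcation curves and stability domains of cycles. For $u\neq v$, Li and Chen \cite{LC} counted the positive equilibria and, when $a=b$, obtained conditions for their local stability. Li, Chen, Niu and Huang \cite{LCNH} added a proof of Li--Yorke chaos for some parameters of the symmetric model. Local stability, however, does not tell us whether a market that starts far from every equilibrium will settle down.

The usual global tools cover only part of this question. Contraction arguments (see \cite{BCKS}) force the equilibrium to be unique, and the theory of competitive and cooperative maps \cite{Smith} needs monotone reactions. In continuous time there is a satisfactory answer. The adjustment flow contracts area, so Bendixson's criterion \cite{Bendixson} excludes cycles, and Corch\'on and Mas-Colell \cite{CM} proved a general convergence theorem for two players. For general planar maps there is no such criterion, since an area-contracting H\'enon map can have a horseshoe \cite{DN}. Even the Markus--Yamabe condition, that all Jacobian eigenvalues lie inside the unit circle at every point, does not imply global stability, as Szlenk's example in \cite{CGM} shows. Examples with horseshoes are given in \cite{Horse}. Positive results for special classes of maps were obtained by Cima, Gasull and Ma\~nosas \cite{CGM,CGM2}.

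The goal of our study is to show that the duopoly map \eqref{eq:map} does obey a Bendixson criterion, and to find its exact form. Let $f,g$ be of class $C^1$, and suppose that
\begin{equation}\label{eq:main}
1-\frac1a-\frac1b<f'(y)g'(x)<\Big(\frac2a-1\Big)\Big(\frac2b-1\Big)
\end{equation}
at all points of a compact rectangle. We prove that every trajectory staying in this rectangle converges to an equilibrium. The two bounds are the Neimark--Sacker and flip thresholds of the local theory. Hence the range of slopes that is safe for linear duopolies, apart from the boundary that only separates sinks from saddles, is safe for all nonlinear ones, and it cannot be enlarged. For Kopel's model we obtain sufficient conditions for global convergence that allow both $u\neq v$ and $a\neq b$.

The main obstacle is that a discrete trajectory does not bound a region to which Green's formula could be applied. We join its successive points by specially chosen paths. The resulting curve may cross itself and wind in both directions, so we use two differential forms, one for each orientation. Their integrals over one step are then estimated by potentials, in the spirit of the storage functions of Willems \cite{Willems}.

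Section 2 introduces the two forms. Section 3 contains the estimate for one step. In Section 4, we prove the criterion, show that it is sharp, and apply it to Kopel's model. Section 5 concludes.

\section{Closed Curve Analysis}

Throughout, $f,g\in C^1(\mathbb R)$, and a rectangle is a product of two compact intervals. Denote
$$\alpha=1-a,\quad \beta=1-b,\quad F=af,\quad G=bg,\quad K=1-\alpha\beta,\quad N=(1+\alpha)(1+\beta).$$
The Jacobian matrix $J$ of map \eqref{eq:map} has $\Tr(J)=\alpha+\beta$ and $\Det(J)=\alpha\beta-F'(y)G'(x)$. In the notation of \cite{LC}, the three Jury quantities are
\begin{align*}
CD_1&=1-\Tr(J)+\Det(J)=ab-F'G',\\
CD_2&=1+\Tr(J)+\Det(J)=N-F'G',\\
CD_3&=1-\Det(J)=K+F'G'.
\end{align*}
Both eigenvalues of $J$ lie in the open unit disk if and only if all three are positive. Condition \eqref{eq:main} means that $CD_2>0$ and $CD_3>0$. In Sections 2 and 3, we assume that it holds on a rectangle $Q$.

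\begin{lemma}\label{lem:normal}
After multiplying the coordinate $y$ by a nonzero constant, there are $p,q,\delta>0$ such that, with $\ell=p+q$,
\begin{equation}\label{eq:normal}
pq=K,\qquad q\leq p\leq\sqrt N,\qquad -q+\delta\ell\leq F',G'\leq p-\delta\ell\quad\text{on }Q.
\end{equation}
\end{lemma}

\begin{proof}
By compactness, there are positive numbers $f_\pm,g_\pm$ such that $-f_-<F'<f_+$ and $-g_-<G'<g_+$ on $Q$, with $f_+g_-,f_-g_+<K$ and $f_+g_+,f_-g_-<N$. Rescaling $y$ multiplies $F'$ by a constant and divides $G'$ by the same constant. Changing the sign of $y$ if necessary, we may suppose that $f_+\geq f_-$.

Increase $g_-$ to $K/f_+$, increase $g_+$ to $\min\{K/f_-,N/f_+\}$, and then increase $f_-$ to $K/g_+$. Now $f_+g_-=f_-g_+=K$ and $K\leq f_+g_+\leq N$. A positive rescaling makes $f_+=g_+=p$ and $f_-=g_-=q$.
\end{proof}

Until Proposition \ref{prop:sum}, we suppose that $\alpha,\beta>0$. We use the constants
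\begin{gather*}
\lambda_1=\alpha(1+\beta),\qquad \lambda_2=\beta(1+\alpha),\qquad \Lambda=\lambda_1+\lambda_2=N-K,\\
c_+=\lambda_1p+\lambda_2q,\qquad c_-=\lambda_2p+\lambda_1q,\qquad \kappa_p=N-p^2,\qquad \kappa_q=N-q^2.
\end{gather*}
They satisfy $c_++c_-=\Lambda\ell$ and
\begin{equation}\label{eq:basic}
K+\lambda_1=N-\lambda_2=1+\alpha,\qquad K+\lambda_2=N-\lambda_1=1+\beta,\qquad |\lambda_2-\lambda_1|=|\beta-\alpha|\leq K.
\end{equation}

Let $U=F(y)-ax$ and $V=G(x)-by$, so that map \eqref{eq:map} moves the point $(x,y)$ by $(U,V)$. Put $\zeta_1=(1+\beta)x-F(y)$ and $\zeta_2=(1+\alpha)y-G(x)$. Our two forms are
\begin{align*}
\omega_+&=\frac{c_+}{\ell}\big[(\beta U-pV)\,d\zeta_2-(qU+\alpha V)\,d\zeta_1\big],\\
\omega_-&=\frac{c_-}{\ell}\big[(\alpha V-pU)\,d\zeta_1-(qV+\beta U)\,d\zeta_2\big].
\end{align*}
For a piecewise $C^1$ path $\gamma$ in $Q$, define
$$L(\gamma)=\int\max\{\omega_+(\dot\gamma),\omega_-(\dot\gamma)\}.$$
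The next lemma adapts Bendixson's argument to curves that need not be simple.

\begin{lemma}\label{lem:closed}
Every closed piecewise $C^1$ path $\gamma$ in $Q$ satisfies $L(\gamma)\geq0$.
\end{lemma}

\begin{proof}
The coefficients of $dx\wedge dy$ in $dU\wedge d\zeta_2$, $dV\wedge d\zeta_2$, $dU\wedge d\zeta_1$ and $dV\wedge d\zeta_1$ are, respectively,
$$F'G'-1+\alpha^2,\qquad (\alpha+\beta)G',\qquad -(\alpha+\beta)F',\qquad 1-\beta^2-F'G'.$$
Since $pq=K$, it follows that
\begin{align*}
d\omega_+&=-\frac{c_+}{\ell}(\alpha+\beta)(p-F')(q+G')\,dx\wedge dy,\\
d\omega_-&=\frac{c_-}{\ell}(\alpha+\beta)(p-G')(q+F')\,dx\wedge dy.
\end{align*}
Green's formula applies, as one sees by approximating $F,G$ in $C^1$ by smooth functions. By \eqref{eq:normal}, $\oint\omega_+\geq0$ on a clockwise simple polygon, and $\oint\omega_-\geq0$ on a counterclockwise one. Thus $L\geq0$ on every simple closed polygon. Also, $L\geq\oint\omega_+=0$ on a segment traversed once in each direction.

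After subdividing its edges, any closed polygon is a closed walk in a finite plane graph. It therefore splits into closed paths of these two kinds, and $L$ is additive. Finally, the values of $L$ on finer and finer inscribed polygons tend to $L(\gamma)$, because $\omega_\pm$ have continuous coefficients.
\end{proof}

By \emph{exchanging the firms} we mean interchanging $x$ and $y$, $\alpha$ and $\beta$, $F$ and $G$, the indices $1$ and $2$, and the signs $+$ and $-$, while keeping $p$ and $q$. This preserves \eqref{eq:normal} and interchanges $\omega_+$ and $\omega_-$. Hence it will be enough to estimate $\omega_+$. We abbreviate
$$c=c_+,\qquad \Gamma=c\ell,\qquad \tilde p=p+\beta\ell,\qquad \tilde q=q+\alpha\ell,\qquad h=\Lambda p+\alpha c.$$

\begin{lemma}\label{lem:const}
The following relations hold.
\begin{enumerate}
\item[(a)] $0\leq\kappa_p\leq\Lambda\leq\kappa_q$, \ $\Lambda q\leq c\leq\Lambda p$, \ $c\leq p\kappa_q$, \ and \ $Kc\leq(1+\alpha)\Lambda q$.
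\item[(b)] $h\geq(1+\alpha)c$ \ and \ $h\geq\alpha p\kappa_q$.
\item[(c)] $\Gamma=(1+\alpha)\kappa_q+(q^2-\lambda_1)\kappa_p=(1+\beta)\kappa_p+(p^2-\lambda_2)\kappa_q=\tilde p\tilde q-K$.
\item[(d)] $2K\kappa_p\leq\Gamma\leq2\kappa_q$, \ $\Lambda\ell^2\leq4\kappa_q$, \ and \ $\alpha\beta\ell^2\leq N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) follow from $q^2\leq K\leq p^2\leq N$ together with
$$p\kappa_q=c+(1+\beta)(p-q),\qquad pc\leq\lambda_1N+\lambda_2K=(1+\alpha)\Lambda,\qquad h=\alpha p\kappa_q+c_-.$$
By \eqref{eq:basic}, each expression in (c) equals $\lambda_1p^2+\lambda_2q^2+\Lambda K$.

For (d), we have $\Gamma-2K\kappa_p=(p-q)(\lambda_1p-\lambda_2q+2Kp)\geq0$. The first formula in (c) and $q^2-\lambda_1\leq1-\alpha$ give $\Gamma\leq2\kappa_q$. Adding the exchanged inequality $c_-\ell\leq2\kappa_q$ gives $\Lambda\ell^2\leq4\kappa_q$. Lastly, $0\leq\kappa_p\kappa_q=(2+\alpha+\beta)^2-N\ell^2$ and $\sqrt{\alpha\beta}\,(2+\alpha+\beta)\leq N$ imply $\alpha\beta\ell^2\leq N$.
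\end{proof}

\section{One-Step Analysis}

Fix a point $z_0=(x_0,y_0)\in Q$ whose image $z_1=z_0+(X,Y)$ also lies in $Q$. We shall join $z_0$ to $z_1$ by a path on which $L$ is negative, unless $z_1=z_0$.

We describe the rectangle spanned by these points as $(x_0+s_1X,\,y_0+s_2Y)$ with $(s_1,s_2)\in[0,1]^2$, and we pull all forms back to this square. Put
$$\xi_1=\frac1\ell\int_0^{s_1}\big(q+G'(x_0+sX)\big)\,ds,\qquad \xi_2=\frac1\ell\int_0^{s_2}\big(q+F'(y_0+sY)\big)\,ds,$$
$$\eta_i=s_i-\xi_i,\qquad r_i=1-s_i,\qquad P_i=\kappa_p\xi_i+\kappa_q\eta_i.$$
A direction or a path is called \emph{monotone} if $ds_1,ds_2\geq0$ on it. All inequalities between forms refer to monotone directions. By \eqref{eq:normal}, $d\xi_i\geq\delta\,ds_i$ and $d\eta_i\geq\delta\,ds_i$. Consequently, each of the forms
$$\psi=\Lambda q\,(X^2\xi_1\,d\eta_1+Y^2\xi_2\,d\eta_2),\qquad \psi'=\Lambda q\,(X^2\eta_1\,d\xi_1+Y^2\eta_2\,d\xi_2)$$
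has integral at least
$$\Delta=\tfrac12\Lambda q\delta^2(X^2+Y^2)$$
along any monotone path from $(0,0)$ to $(1,1)$.

Define the potential $W_+$ by
\begin{align*}
\ell W_+={}&-X^2r_1(c_-p\xi_1+c_+q\eta_1)-Y^2r_2(c_+p\xi_2+c_-q\eta_2)\\
&+c_+XY\big[r_1\big((1+\beta)s_2-q\ell\eta_2\big)-r_2\big((1+\alpha)s_1-p\ell\xi_1\big)\big],
\end{align*}
and define $W_-$ by exchanging the firms. Both vanish at $(0,0)$ and at $(1,1)$.

\begin{lemma}\label{lem:id}
We have
\begin{equation}\label{eq:id}
\begin{split}
dW_+-\omega_+={}&X^2\big[A\,d\xi_1+h\xi_1\,d\eta_1\big]+Y^2\big[(\Lambda q+\beta c)\eta_2\,d\xi_2+E\,d\eta_2\big]\\
&+\Gamma XY\big[\alpha\xi_1\,d\eta_2-\beta\eta_2\,d\xi_1\big],
\end{split}
\end{equation}
where
$$A=c\eta_1+\kappa_p(\beta qr_1+\alpha\tilde p\,\xi_1),\qquad E=c\xi_2+\kappa_q(\alpha pr_2+\beta\tilde q\,\eta_2).$$
Moreover, $W_+-W_-=XY(\lambda_2P_2r_1-\lambda_1P_1r_2)$.
\end{lemma}

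\begin{proof}
Since $dG=X(p\,d\xi_1-q\,d\eta_1)$ and $dF=Y(p\,d\xi_2-q\,d\eta_2)$, we have
\begin{align*}
\frac{\ell}{c}\,\omega_+={}&X\big[(p^2-\lambda_1)V-(q+\beta\ell)U\big]d\xi_1-X\big[qU+(1+\alpha)V\big]d\eta_1\\
&+Y\big[(1+\beta)U-pV\big]d\xi_2+Y\big[(\lambda_2-q^2)U-(p+\alpha\ell)V\big]d\eta_2,
\end{align*}
where $U=X(r_1+\alpha s_1)+Y(p\xi_2-q\eta_2)$ and $V=Y(r_2+\beta s_2)+X(p\xi_1-q\eta_1)$.

By \eqref{eq:basic}, the coefficient of $XY$ in this expression is the differential of the square bracket in $\ell W_+$, plus $\ell^2(\beta\eta_2\,d\xi_1-\alpha\xi_1\,d\eta_2)$. The coefficient of $X^2$ is
$$\big[-(q+\beta\ell)r_1+(\ell(p^2-\lambda_1)-p)\xi_1-p\eta_1\big]d\xi_1+\big[-qr_1-(p+\alpha\ell)\xi_1+q\eta_1\big]d\eta_1.$$
It yields the $X^2$ term of \eqref{eq:id} by the identities
$$c_++c_-=\Lambda\ell,\qquad c_+(q+\beta\ell)-c_-p=\ell\beta q\kappa_p,\qquad \Lambda p-c_+(p^2-\lambda_1)=\alpha\tilde p\kappa_p.$$
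The $Y^2$ term comes from the same computation with $(p,\alpha,\xi_1,\eta_1,r_1)$ and $(q,\beta,\eta_2,\xi_2,r_2)$ interchanged, which leaves $c_\pm$ fixed. The formula for $W_+-W_-$ follows from $(1+\beta)\Lambda-c_-p=\lambda_2\kappa_p$ and $(1+\beta)\Lambda-c_+q=\lambda_2\kappa_q$, and from their exchanged versions.
\end{proof}

Only the last term of \eqref{eq:id} can be negative. The way to control it depends on whether the two outputs move in the same direction.

\begin{lemma}\label{lem:same}
If $XY\geq0$, there is a monotone path $\gamma$ from $(0,0)$ to $(1,1)$ with $L(\gamma)\leq-\Delta$.
\end{lemma}

\begin{proof}
\emph{Step 1: the path.} Let $\hat\xi_i=\xi_i(1)-\xi_i$ and $\hat\eta_i=\eta_i(1)-\eta_i$, so that $r_i=\hat\xi_i+\hat\eta_i$. Put
$$\beta^*=\frac{\beta}{2+\beta},\qquad \theta_+=\max\Big\{0,1-\frac{\alpha}{\beta^*}\Big\},\qquad \mu_+=\theta_+\beta^*c_+,\qquad \tilde r_2=r_2-\theta_+\hat\eta_2,$$
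$$\widetilde W_+=W_++\theta_+\lambda_1\kappa_pXY\xi_1\hat\eta_2+\mu_+Y^2\eta_2\hat\xi_2+\mu_-X^2\eta_1\hat\xi_1,$$
where $\theta_-,\mu_-,\tilde r_1,\widetilde W_-$ are defined by exchanging the firms. The added terms are present only when $\alpha$ and $\beta$ are very different. The functions $\widetilde W_\pm$ still vanish at $(0,0)$ and $(1,1)$, and $\widetilde W_+-\widetilde W_-=XY\Pi$ with
$$\Pi=\lambda_2(\kappa_p\xi_2\tilde r_1+\kappa_q\eta_2r_1)-\lambda_1(\kappa_p\xi_1\tilde r_2+\kappa_q\eta_1r_2).$$
We have $\partial\Pi/\partial s_1<0<\partial\Pi/\partial s_2$ and $\Pi(0,0)=\Pi(1,1)=0$. Thus $\Pi=0$ defines a monotone $C^1$ path $\gamma$ from $(0,0)$ to $(1,1)$, and $\widetilde W_+=\widetilde W_-$ on $\gamma$. By symmetry, it suffices to prove that $d\widetilde W_+-\omega_+\geq\psi$ at the interior points of $\gamma$.

\emph{Step 2: reduction to two inequalities.} Set
\begin{gather*}
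B=\Lambda q+\beta c-\mu_+,\qquad C=c-\mu_-,\qquad A_0=\kappa_p\beta qr_1,\qquad A_1=\kappa_p\alpha\tilde p\,\xi_1+C\eta_1,\\
E_0=\kappa_q\alpha pr_2+\mu_+\hat\xi_2,\qquad E_1=\kappa_q\beta\tilde q\,\eta_2.
\end{gather*}
Since $\theta_+\leq1-\alpha\leq K$, Lemma \ref{lem:const}(d) gives $\theta_+\lambda_1\kappa_p\leq\alpha\Gamma$. Using \eqref{eq:id} and dropping nonnegative terms, we get
\begin{equation}\label{eq:reduced}
d\widetilde W_+-\omega_+-\psi\geq\big[X^2(A_0+A_1)-\beta\Gamma XY\eta_2\big]d\xi_1+Y^2\big[B\eta_2\,d\xi_2+(E_0+E_1)\,d\eta_2\big].
\end{equation}
Denote $\nu=\lambda_2\kappa_q\eta_2$, $H=\nu+\lambda_1\kappa_p\tilde r_2$, and
\begin{equation}\label{eq:Z}
Z_j=\lambda_2\kappa_jr_1+\lambda_1P_1,\qquad j\in\{p,q\}.
\end{equation}
On $\gamma$, the equations $\Pi=0$ and $d\Pi=0$ imply
\begin{equation}\label{eq:path}
\nu r_1\leq\lambda_1(\kappa_p\xi_1\tilde r_2+\kappa_q\eta_1r_2),\qquad H\,d\xi_1\leq Z_p\,d\xi_2+Z_q\,d\eta_2.
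\end{equation}
We show in Step 3 that $C>0$. The first bracket in \eqref{eq:reduced} is then at least $-\beta^2\Gamma^2\eta_2^2Y^2/(4A_0+4A_1)$. So it is enough to prove
\begin{align}
\beta^2\Gamma^2\eta_2Z_p/H&\leq4(A_0+A_1)B,\label{eq:goal1}\\
\beta^2\Gamma^2\eta_2^2Z_q/H&\leq4(A_0+A_1)(E_0+E_1).\label{eq:goal2}
\end{align}

\emph{Step 3: the constants.} Let $\sigma=\max\{0,\lambda_2-(1-\theta_+)\lambda_1\}$. We claim that
\begin{equation}\label{eq:BC}
B\geq\tfrac12(1+\beta)c,\qquad C\geq\tfrac12(1+\beta)c,\qquad \sigma c\leq KB.
\end{equation}
The bound on $C$ is clear if $\mu_-=0$. Otherwise $\beta<\alpha/(2+\alpha)\leq1/3$ and $c_-\leq c_+$, so $C\geq2c/3\geq(1+\beta)c/2$.

By Lemma \ref{lem:const}(a) and \eqref{eq:basic}, $\Lambda q+\beta c\geq c(1+\beta)/(1+\alpha)$. If $\theta_+=0$, this gives the bound on $B$. In that case $\sigma=\max\{0,\beta-\alpha\}\leq K$, and $B\geq c$ whenever $\sigma>0$.

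If $\theta_+>0$, then $\alpha<\beta^*\leq\min\{\beta/2,1/3\}$ and $\mu_+=(\beta^*-\alpha)c$. Hence
$$B/c\geq(1+\beta)(1-\alpha)-\tfrac13+\alpha\geq\tfrac23+\beta-\alpha\geq\tfrac12(1+\beta).$$
Furthermore, $(1-\theta_+)\lambda_1=\alpha^2(1+\beta)(2+\beta)/\beta\geq6\alpha^2$. Therefore
$$KB/c-\lambda_2+(1-\theta_+)\lambda_1\geq(1-\alpha)\big(\tfrac23+\beta-\alpha\big)-\beta(1+\alpha)+6\alpha^2\geq\tfrac23-\tfrac{11}3\alpha+7\alpha^2>0.$$
This proves \eqref{eq:BC}.

\emph{Step 4: proof of \eqref{eq:goal1}.} By \eqref{eq:path}, $(1-\theta_+)\nu r_1\leq(1-\theta_+)\lambda_1P_1r_2\leq\lambda_1P_1\tilde r_2$. Since $\lambda_2\leq\sigma+(1-\theta_+)\lambda_1$, it follows that
$$\nu Z_p\leq H(\lambda_1P_1+\sigma\kappa_pr_1).$$
Comparing the coefficients of $\xi_1$, $\eta_1$ and $r_1$, we see that \eqref{eq:goal1} follows from the three inequalities below. Each is a consequence of Lemma \ref{lem:const} and \eqref{eq:BC}.
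\begin{align*}
\beta(1+\beta)\Gamma^2&\leq2\kappa_q(1+\beta)c\,\beta\ell\leq4(1+\alpha)\kappa_qB\tilde p,\\
\beta\lambda_1\Gamma^2&\leq(1+\beta)Nc^2\leq4(1+\alpha)BC,\\
\sigma\Gamma^2&\leq B\,Kc\,\ell^2\leq(1+\alpha)Bq\,\Lambda\ell^2\leq4(1+\alpha)\kappa_qBq.
\end{align*}

\emph{Step 5: proof of \eqref{eq:goal2}.} Lemma \ref{lem:const}(c,d) gives $\Gamma^2\leq(1+\alpha)\kappa_q\Gamma+2q^2\kappa_p\kappa_q$. As $H\geq\nu$, the left side of \eqref{eq:goal2} is at most
$$\frac{\beta\Gamma^2\lambda_1P_1\eta_2}{(1+\alpha)\kappa_q}+2\beta^2q^2\kappa_p\kappa_q\eta_2r_1+\beta\Gamma\nu r_1.$$
The first term is at most $4A_1E_1$. Indeed, comparing the coefficients of $\xi_1$ and $\eta_1$, this follows from
$$(1+\beta)\Gamma^2\leq(K+2\kappa_q)\Gamma^2\leq4\kappa_q^2(K+\Gamma)=4\kappa_q^2\tilde p\tilde q,\qquad \lambda_1\Gamma^2\leq2\kappa_q(1+\beta)c\,\alpha\ell\leq4\kappa_qC\tilde q.$$
The second term is at most $4A_0E_1$, since $q\leq\tilde q$. By \eqref{eq:path}, the third term is at most $4A_1E_0$ provided that
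$$\beta(1+\beta)\Gamma\tilde r_2\leq4\tilde pE_0,\qquad \beta(1+\beta)\Gamma\leq4pC.$$
The former holds because $E_0\geq\alpha cr_2+\mu_+\hat\xi_2\geq\beta^*c\,\tilde r_2$ and $4\tilde p\geq(2+4\beta)\ell\geq(1+\beta)(2+\beta)\ell$. The latter holds by \eqref{eq:BC} and $2p\geq\ell$. Adding the three bounds proves \eqref{eq:goal2}.
\end{proof}

\begin{lemma}\label{lem:opp}
If $XY<0$, then for every $\varepsilon>0$ there is a monotone path $\gamma$ from $(0,0)$ to $(1,1)$ with $L(\gamma)\leq-\Delta+2\varepsilon$.
\end{lemma}

\begin{proof}
Let $D=W_+-W_-$ and $S_\pm=dW_\pm-\omega_\pm-\psi'$. We shall find, at each point of the square, a nonzero monotone direction on which
\begin{equation}\label{eq:four}
S_+\geq\max\{0,dD\},\qquad S_-\geq\max\{0,-dD\}.
\end{equation}
This is equivalent to $\max\{\omega_+,\omega_-\}+\psi'\leq\min\{dW_+,dW_-\}$.

Put $\rho=|Y/X|$ and $H_j=\lambda_1\kappa_jr_2+\lambda_2P_2$, and keep $Z_j$ from \eqref{eq:Z}. Lemma \ref{lem:id} gives
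\begin{align}
\frac{dD}{|XY|}&=H_p\,d\xi_1+H_q\,d\eta_1-Z_p\,d\xi_2-Z_q\,d\eta_2,\label{eq:dD}\\
\frac{S_+}{|XY|}&\geq M_p\,d\xi_1+M_q\,d\eta_1-(\alpha\Gamma\xi_1-\rho E)\,d\eta_2,\label{eq:S}
\end{align}
where $M_p=\kappa_p\alpha\tilde p\,\xi_1/\rho+\beta\Gamma\eta_2$ and $M_q=h\xi_1/\rho$.

\emph{Step 1: the constants.} Let $w=\max\{\Gamma/2,\,(p^2-\lambda_2)\kappa_q\}$. By Lemma \ref{lem:const}(c), $\Gamma-w=\min\{\Gamma/2,(1+\beta)\kappa_p\}$. Therefore
\begin{equation}\label{eq:w}
0\leq\Gamma-w\leq w,\qquad Z_q\geq\alpha(\Gamma-w)\xi_1.
\end{equation}
We claim that
\begin{equation}\label{eq:HE}
w(H_p-\beta\Gamma\eta_2)\leq\kappa_p\tilde pE,\qquad \alpha wH_q\leq hE.
\end{equation}
By Lemma \ref{lem:const}(c), $H_p-\beta\Gamma\eta_2=\kappa_p[\lambda_1r_2+\lambda_2\xi_2+\beta(\lambda_1-q^2)\eta_2]$. We compare the coefficients of $r_2,\xi_2,\eta_2$ and use $\tilde p\geq(1+\beta)p$ and $\tilde q\geq\alpha p$. This reduces \eqref{eq:HE} to
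$$w\leq p^2\kappa_q,\qquad \lambda_2w\leq\tilde pc,\qquad \lambda_1w\leq hp,\qquad \alpha\lambda_2\kappa_pw\leq hc,\qquad \alpha(1+\alpha)w\leq h\tilde q.$$
The fifth inequality follows from $w\leq c\ell$, $h\geq(1+\alpha)c$ and $\tilde q\geq\alpha\ell$.

Suppose that $w=\Gamma/2$. Then $w\leq cp$, which gives the first and third inequalities by Lemma \ref{lem:const}(a,b). The second follows from $\lambda_2\ell/2\leq\beta\ell\leq\tilde p$. The fourth follows from
$$\alpha\lambda_2\kappa_p\ell/2\leq(1+\alpha)\Lambda\ell/2\leq\Lambda(p+\alpha q)\leq h.$$

Suppose instead that $w=(p^2-\lambda_2)\kappa_q$, so that $p^2>\lambda_2\geq\alpha\beta$. The first inequality is clear. The second follows from $w\leq c\ell$ and $\tilde p-\lambda_2\ell=q(p^2-\alpha\beta)\geq0$. For the other two we use $h\geq\alpha p\kappa_q$. The third then follows from $(1+\beta)(p^2-\lambda_2)=p^2-\beta\kappa_p\leq p^2$. For the fourth, the nonnegative numbers $\kappa_p$ and $p^2-\lambda_2$ have sum $1+\alpha\leq2$, so
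$$\lambda_2\kappa_p(p^2-\lambda_2)\leq\lambda_2(1+\alpha)=\lambda_1\lambda_2+\lambda_2K\leq pc.$$
This proves \eqref{eq:HE}.

\emph{Step 2: the direction.} Note that $E>0$, and put $\tau=\alpha w\xi_1/(\rho E)$. By \eqref{eq:HE},
\begin{equation}\label{eq:M}
M_p\geq\min\{\tau,1\}H_p,\qquad M_q\geq\tau H_q.
\end{equation}
If $0<\tau\leq1$, then \eqref{eq:w} gives
$$\alpha\Gamma\xi_1-\rho E=\alpha\xi_1(\Gamma-w/\tau)\leq\alpha\xi_1\big(\Gamma-w-w(1-\tau)\big)\leq\tau Z_q.$$
The same bound is trivial for $\tau=0$. Hence $S_+\geq\tau\,dD$ whenever $\tau\leq1$.

By \eqref{eq:dD}, there is a nonzero monotone direction $e_0$ with $dD(e_0)=0$. If both $S_+(e_0)$ and $S_-(e_0)$ are nonnegative, then $e_0$ satisfies \eqref{eq:four}. Otherwise, exchanging the firms if necessary, we may suppose that $S_+(e_0)<0$. Then $\tau>1$.

By \eqref{eq:M}, $S_+-dD$ is nonnegative on the direction $(1,0)$, while it is negative on $e_0$. So there is a direction $e$ on the segment between them with $S_+(e)=dD(e)\geq0$. It remains to check that $S_-(e)\geq0$. On $e$, relations \eqref{eq:dD}, \eqref{eq:S}, \eqref{eq:w} and \eqref{eq:M} yield
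$$\Big(1-\frac1\tau\Big)M_q\,d\eta_1\leq(M_q-H_q)\,d\eta_1\leq(\alpha\Gamma\xi_1-\rho E-Z_q)\,d\eta_2\leq\Big(1-\frac1\tau\Big)\alpha w\xi_1\,d\eta_2.$$
Since $\xi_1>0$, $h\geq(1+\alpha)c$ and $w\leq c\ell$, we obtain $(1+\alpha)\,d\eta_1\leq\rho\alpha\ell\,d\eta_2$. The exchanged versions of \eqref{eq:id} and Lemma \ref{lem:const}(b) now give
$$S_-(e)\geq c_-\xi_2\big[(1+\beta)Y^2\,d\eta_2-\beta\ell|XY|\,d\eta_1\big]\geq\frac{c_-\xi_2Y^2}{1+\alpha}\,(N-\alpha\beta\ell^2)\,d\eta_2\geq0.$$
Thus $e$ satisfies \eqref{eq:four}.

\emph{Step 3: the path.} Normalize monotone directions by $ds_1+ds_2=1$. The condition
$$\max\{\omega_+,\omega_-\}+\psi'<\min\{dW_+,dW_-\}+\varepsilon$$
is convex in the direction and open in the base point. By Step 2 and a partition of unity, there is a smooth field of normalized monotone directions satisfying it on the square. Follow this field backward from $(1,1)$. Within time $2$ we reach one of the sides $s_1=0$ and $s_2=0$. By symmetry, suppose that we reach $s_2=0$.

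Along this side $\xi_2=\eta_2=0$, so $S_\pm\geq0$ by \eqref{eq:id}, and $dD\geq0$ by \eqref{eq:dD}. Hence $\max\{\omega_+,\omega_-\}+\psi'\leq dW_+$ there. Let $\gamma$ run from $(0,0)$ along this side and then along the integral curve to $(1,1)$. Since $W_+$ vanishes at both ends, $L(\gamma)+\int_\gamma\psi'\leq2\varepsilon$.
\end{proof}

We now combine the steps, and we allow $a=1$ or $b=1$ again.

\begin{proposition}\label{prop:sum}
Let $0<a,b\leq1$, and let \eqref{eq:main} hold on $Q$. There is a constant $C_Q$ such that every piece of trajectory $z(0),\dots,z(n)$ of map \eqref{eq:map} in the interior of $Q$ satisfies
$$\sum_{t=0}^{n-1}|z(t+1)-z(t)|^2\leq C_Q.$$
\end{proposition}

\begin{proof}
We use the coordinates of Lemma \ref{lem:normal}. First let $\alpha,\beta>0$. Join successive points by the paths of Lemmas \ref{lem:same} and \ref{lem:opp}, which lie in $Q$, and close the curve with the segment from $z(n)$ to $z(0)$. Since $c_\pm\leq\Lambda\ell$ and $p\leq2$, the value of $L$ on this segment is at most $C_0\Lambda$. Here $C_0$ depends only on the diameter of $Q$ and on a bound for $|U|+|V|$ on $Q$. Lemma \ref{lem:closed} gives
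$$0\leq-\tfrac12\Lambda q\delta^2\sum_{t=0}^{n-1}|z(t+1)-z(t)|^2+2n\varepsilon+C_0\Lambda.$$
Letting $\varepsilon\to0$, we see that the sum is at most $2C_0/(q\delta^2)$.

If $\alpha\beta=0$, replace $(a,b)$ by $(1-1/j)(a,b)$. Keep $p$, and put $q=K/p$ with the new value of $K$. For large $j$, condition \eqref{eq:normal} holds with $\delta/2$ in place of $\delta$, and the first $n$ iterates of $z(0)$ remain in $Q$. The bound just obtained does not involve $\Lambda$, so it stays bounded as $j\to\infty$. We conclude by passing to the limit.
\end{proof}

\section{Global Stability}

\begin{theorem}\label{thm:main}
Let $f,g$ be of class $C^1$ and let $0<a,b\leq1$. Suppose that \eqref{eq:main} holds on a rectangle $Q$, that is, $CD_2>0$ and $CD_3>0$ on $Q$. Then every trajectory of map \eqref{eq:map} whose distance to $Q$ tends to zero converges to an equilibrium.
\end{theorem}

\begin{proof}
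Enlarge $Q$ slightly, so that \eqref{eq:main} still holds and the trajectory eventually stays in the interior. By Proposition \ref{prop:sum}, $z(t+1)-z(t)\to0$. Hence the limit set of the trajectory is connected and consists of equilibria.

Suppose that this set is not a single point. It lies on the graph of $g$, so it projects onto a nondegenerate interval on which $f(g(x))=x$. Choose a limit point $z^*$ above an interior point of this interval. Then $f'g'=1$ at $z^*$, and $CD_2(z^*)=4-2a-2b>0$. In particular, $|1-a-b|<1$.

Let $e=g(x)-y$. Near $z^*$, the mean value theorem gives $f(y)-x=f(y)-f(g(x))=-f'(\bar y)e$. So the length of a step is $O(|e|)$, and
$$e(t+1)=\big(1-b-af'(\bar y)g'(\bar x)\big)e(t)$$
with $(\bar x,\bar y)$ near $z^*$. Thus $|e|$ decreases geometrically while the trajectory stays in a small neighborhood of $z^*$. Once the trajectory comes close enough to $z^*$, its remaining length is too small for it to leave this neighborhood, and it converges. This is a contradiction.
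\end{proof}

The criterion is exact in the following sense.

\begin{theorem}\label{thm:sharp}
Fix $0<a,b\leq1$ and an interval $\Sigma$ containing $0$. The following statements are equivalent.
\begin{enumerate}
\item For all $f,g\in C^1(\mathbb R)$ such that $f'(y)g'(x)\in\Sigma$ everywhere, every bounded trajectory of map \eqref{eq:map} converges.
\item $\Sigma$ is contained in the open interval $\big(1-\frac1a-\frac1b,\ (\frac2a-1)(\frac2b-1)\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The second statement implies the first by Theorem \ref{thm:main}. If the second fails, then $\Sigma$ contains an endpoint $k$ of the open interval. Take $f(y)=ky$ and $g(x)=x$. At the lower endpoint, $\Det(J)=1$ and $0\leq\Tr(J)<2$, so the map is conjugate to a nontrivial rotation. At the upper endpoint, $-1$ is an eigenvalue, so there are cycles of period two.
\end{proof}

\begin{corollary}\label{cor}
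Let $f,g$ be of class $C^1$, and suppose that map \eqref{eq:map} sends a rectangle $Q$ into itself.
\begin{enumerate}
\item If $|\Det(J)|<1$ on $Q$, then every trajectory in $Q$ converges to an equilibrium.
\item The same conclusion holds if $\frac1a+\frac1b>1+\max_Q|f'(y)g'(x)|$.
\item If both eigenvalues of $J$ lie in the open unit disk at every point of $Q$, then $Q$ contains exactly one equilibrium. It is asymptotically stable and attracts all of $Q$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first hypothesis implies $CD_2,CD_3>0$ because $\Tr(J)\geq0$. The second says that $|F'G'|<K$, and $K\leq N$. Under the third, all three Jury quantities are positive. In each case Theorem \ref{thm:main} applies. In the third case, two distinct equilibria would satisfy $x_2-x_1=f'(\bar y)g'(\bar x)(x_2-x_1)$ with $x_1\neq x_2$ and $(\bar x,\bar y)\in Q$. This contradicts $CD_1>0$.
\end{proof}

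The first part is Bendixson's criterion, and the third is the Markus--Yamabe property. The second has a direct economic meaning. If one firm adjusts so slowly that $a\max_Q|f'g'|<1$, then the market converges whatever the coefficient $b\in(0,1]$ of its rival.

We now return to Kopel's model \eqref{eq:kopel} with $u,v\leq4$, for which $[0,1]^2$ is invariant. We label the firms so that $u\leq v$, and we consider the case $uv>1$, in which positive equilibria exist. One has $x-f(g(x))=xT_1(x)$, where
$$T_1(x)=uv^2x^3-2uv^2x^2+(uv^2+uv)x-uv+1.$$
Let $R_1=u^2v^2-4u^2v-4uv^2+18uv-27$. By \cite[Theorem 1]{LC} and its proof, the positive equilibria correspond to the real zeros of $T_1$. There is one simple real zero if $R_1<0$, and there are three if $R_1>0$. Denote
$$m=\begin{cases}\min\{1/2,\ uv(4-v)/16\},&u>2,\\ 0,&u\leq2,\end{cases}\qquad\qquad k=1-2m.$$

\begin{theorem}\label{thm:kopel}
In Kopel's model, let $0<u\leq v\leq4$, $uv>1$ and $0<a,b\leq1$. Suppose that
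\begin{equation}\label{eq:K}
uvk\Big(\frac v2-1\Big)<\frac1a+\frac1b-1,\qquad uv\max\Big\{k^2,\Big(\frac u2-1\Big)\Big(\frac v2-1\Big)\Big\}<\Big(\frac2a-1\Big)\Big(\frac2b-1\Big).
\end{equation}
Then every trajectory starting in $(0,1)^2$ converges to a positive equilibrium. If $R_1<0$, the unique positive equilibrium is asymptotically stable and attracts all of $(0,1)^2$. If $R_1>0$, exactly two positive equilibria are stable, and their basins together have full Lebesgue measure in $(0,1)^2$.
\end{theorem}

\begin{proof}
We first show that the trajectory approaches $Q=[m,u/4]\times[m,v/4]$. Since $f\leq u/4$ and $g\leq v/4$, we have $\limsup x(t)\leq u/4$ and $\limsup y(t)\leq v/4$. The lower bounds need proof only if $m>0$. Then $u>2$ and $v<4$, and $(0,1)^2$ is invariant.

Fix $0<m'<m$. For small $\varepsilon>0$, we have $g(s)\geq f(s)\geq\min\{us/2,m'\}$ on $[0,v/4+\varepsilon]$. So for large $t$, the positive number $n_t=\min\{x(t),y(t),m'\}$ satisfies
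$$n_{t+1}\geq n_t+\min\{a,b\}\big(\min\{un_t/2,m'\}-n_t\big).$$
It follows that $n_t\to m'$, as required.

The product $f'g'=uv(1-2x)(1-2y)$ attains its extreme values on $Q$ at the corners. Therefore \eqref{eq:K} implies \eqref{eq:main} on $Q$, and the trajectory converges by Theorem \ref{thm:main}.

Next, we show that the limit is not the origin. The trajectory never equals $(0,0)$. This is clear if $a<1$, $b<1$ or $v<4$, and the remaining case is excluded by \eqref{eq:K} and $uv>1$. In one step, the function $\sqrt v\,x/a+\sqrt u\,y/b$ increases by
$$\sqrt v\,x\big(\sqrt{uv}(1-x)-1\big)+\sqrt u\,y\big(\sqrt{uv}(1-y)-1\big),$$
which is positive at all nonzero points of $[0,1]^2$ near the origin. Hence the limit is a positive equilibrium.

The positive equilibria lie in $Q$, so they satisfy $CD_2,CD_3>0$. They also satisfy $CD_1=ab\,xT_1'(x)$. If $R_1<0$, this quantity is positive. If $R_1>0$, its signs at the three zeros are $+,-,+$. In that case the outer equilibria are asymptotically stable, and the middle one has one eigenvalue greater than $1$ and the other in $(-1,1)$. A trajectory converging to this saddle eventually lies on its local stable curve, which is a null set. Preimages of null sets are null, because the map is polynomial and $\Det(J)$ is not identically zero. Thus the basin of the saddle has measure zero.
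\end{proof}

Conditions \eqref{eq:K} hold for all $u,v\leq4$ as soon as $1/a+1/b>17$. For moderate externalities they allow much faster adjustment. For example, at $(u,v)=(3.3,3.4)$ we have $R_1>0$, and the left sides of \eqref{eq:K} are less than $1.25$ and $5.11$. So for all $a\leq0.5$ and $b\leq0.7$, almost every initial belief in $(0,1)^2$ leads to one of the two stable equilibria.

\section{Concluding Remarks}

We showed that, for a duopoly with $C^1$ reaction functions and adaptive expectations, the two Jury conditions that exclude local oscillations also exclude global ones when they hold throughout a rectangle (see Theorem \ref{thm:main}). The resulting range of slopes is the largest possible for each pair of adjustment coefficients (see Theorem \ref{thm:sharp}). The remaining Jury condition, when it also holds on the rectangle, makes the equilibrium unique and globally stable (see Corollary \ref{cor}). For the asymmetric model of Kopel, we obtained an explicit parameter region in which every trajectory in the open unit square converges, including cases with three positive equilibria (see Theorem \ref{thm:kopel}).

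The sharpness proved here concerns the class of all reaction functions. For Kopel's quadratic reactions, conditions \eqref{eq:K} are only sufficient, because they use slopes at corners of the rectangle that trajectories need not visit. Determining the exact region of global convergence for that model remains open.

\end{document}
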